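\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress,square]{natbib}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{H\arabic{cond}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\tp}{^{\top}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
\large\bf
On the worst-case precision of $\boldsymbol{\ell_a}$-regularized least squares,
$\boldsymbol{0\le a\le 1}$, for sparse nonlinear models\\[1.5ex]
\rm\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For $y=f(X\beta)+\epsilon$ with $X\in\R^{n\times p}$ and $s$-sparse $\beta$,
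Chi \cite{chi1} bounded the error of $\ell_1$-regularized least squares over a
search domain that keeps the fitted linear predictors in an interval. We give
upper and lower bounds, in terms of one explicit function, for the global
minimizers under every $\ell_a$ penalty, $0\le a\le1$, and every interval
$[-M,M]$, $1\le M\le\infty$. We assume $f'>0$, bounded $f'$ and $f''$, and
sub-Gaussian errors. The worst case is over bounded incoherent designs with
$\|X\beta\|_\infty\le1$. The lower bound requires $p\ge n^3$ and
$n\gtrsim s^2\ln p$, and it holds for all tuning parameters at once. In this
range, for bounded $f$ and $M=\infty$, the sample size at which the error falls
to $\sqrt{s\ln p/n}$ has order $s^{(4-a)/(2-a)}\ln p$. Thus $\ell_1$ needs
$s^3\ln p$ observations where $s^2\ln p$ suffice for $\ell_0$. With $M=\infty$,
$\ell_1$ matches $\ell_0$ throughout the range if and only if $|f(t)|$ grows at
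least as fast as $|t|^{1/2}$.

\medbreak\noindent
\textit{Keywords and phrases.} Regularization, sparsity, nonlinear least
squares, lower bound, coherence, search domain.

\medbreak\noindent
\textit{AMS subject classification.} Primary 62J02; secondary 62J07.
\end{abstract}

\section{Introduction}
This note is about the model
\begin{equation}\label{eq:model}
y=f(X\beta)+\epsilon,\qquad X\in\R^{n\times p},\quad \beta\in\R^p,\quad
y,\epsilon\in\R^n,
\end{equation}
in which the known link $f$ acts on each coordinate, the design $X$ is fixed, and
at most $s$ coordinates of $\beta$ are nonzero.

For $0\le a\le1$, write $P_a(v)=\sum_{j:\,v_j\ne0}|v_j|^a$, so that
$P_0(v)=\|v\|_0$ and $P_1(v)=\|v\|_1$. An $\ell_a$-regularized least squares
estimator (LSE) is any
\begin{equation}\label{eq:lse}
\hb\in\mathop{\arg\min}_{v\in D}\left[\|y-f(Xv)\|_2^2+c_rP_a(v)\right],
\qquad D=\{v:\|Xv\|_\infty\le M\},
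\end{equation}
where $c_r>0$ and $1\le M\le\infty$. With $I=[-M,M]$, the set $D$ is the search
domain $\mathcal D(I)$ of \cite{chi0,chi1}. We put
\[
\tau=\sqrt{\ln p/n},\qquad \rho=\sqrt{s\ln p/n},\qquad x\wedge x'=\min(x,x').
\]

Under coherence conditions, Chi studied $a=0$ in \cite{chi0} and $a=1$ in
\cite{chi1}. The bounds carry the factor $\mathsf d(f,I)^{-2}$, where
$\mathsf d(f,I)$ is the least slope of $f$ on $I$. For the logistic function this
factor has order $e^{2M}$. It is also remarked in \cite{chi1} that in some cases
pure $\ell_1$ regularization did not seem to reach the precision of $\ell_0$, at
least by the methods used there. Two questions follow. How does the error really
depend on the search domain? Is there an actual gap between the two penalties?

Later work on the nonlinear LSE has produced upper bounds. Yang et
al.\ \cite{yang} treat links whose derivative is bounded away from $0$. Mei, Bai
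and Montanari \cite{mei} treat sigmoid links with sub-Gaussian random designs and
a bounded parameter set. Beyhum and Portier \cite{beyhum} allow an unrestricted
domain under conditions on the population risk. For the convex logistic
likelihood with a bounded design, a sample size of order $s^2\ln p$ is known to be
sufficient \cite{vdg,bach}. The closest lower bounds concern the linear model
\cite{zwj,bellec,pathak}, where the Lasso loses in order of magnitude because the
design is badly conditioned. We know of no earlier lower bound that separates
$\ell_1$ from $\ell_0$ in \eqref{eq:lse} on incoherent designs.

Our purpose is to answer both questions for bounded designs. The least slope can
be replaced by the least slope of a secant from the origin, over a range that
depends on the error itself. That slope enters with the power $-2/(2-a)$, and a
lower bound shows that neither the range nor the power can be reduced. For fixed
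$M$ there is no gap in order between $\ell_1$ and $\ell_0$. For wide search
domains the gap can be polynomial in $n$. In particular, let $f$ be bounded,
$M=\infty$, $p\ge n^3$ and
\[
s^2\ln p\ll n\ll s^3 .
\]
Then there is a bounded design, as incoherent as a random one, on which the
$\ell_1$-regularized LSE is inconsistent however it is tuned, while the
$\ell_0$-regularized LSE has error $O(\rho)$.

Section \ref{sec:main} contains the two bounds and their proofs. Section
\ref{sec:links} evaluates them for specific links.

\section{Main results}\label{sec:main}
Let $X_1\tp,\dots,X_n\tp$ be the rows of $X$ and $V_1,\dots,V_p$ its columns. Its
coherence is $\mu_X=\max_{j\ne l}|V_j\tp V_l|/(\|V_j\|_2\|V_l\|_2)$. Unless
stated otherwise, $c$ and $C$ are positive constants that may change from line to
line and do not depend on $n$, $p$, $s$, $M$ or $a$.

\subsection{Conditions and general error bounds}
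Both bounds use the following two conditions.

\begin{cond}\label{H1}
$f\in C^2(\R)$, $f'>0$, and $f'$ and $f''$ are bounded.
\end{cond}

\begin{cond}\label{H2}
$|X_{ij}|\le20$ and $n/2\le\|V_j\|_2^2\le2n$ for all $i,j$. Moreover,
$s\mu_X\le1/100$, $\|\beta\|_0\le s$ and $\|X\beta\|_\infty\le1$.
\end{cond}

Condition \ref{H2} implies the coherence condition of \cite[Proposition
2.2]{chi1}. For the upper bound we use the tail condition of that paper, which
allows dependent errors.

\begin{cond}\label{H3}
$\prob\{|u\tp\epsilon|>t\|u\|_2\}\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$ and
$u\in\R^n$.
\end{cond}

For $T>0$ and $x>0$, define
\begin{align}
\m(T)&=\inf_{0<|t|\le T}\frac{f(t)-f(0)}{t},\notag\\
\Delta(x)&=\max\left\{\delta\in(0,1]:\
\delta\,\m\big(M\wedge\delta\sqrt s\,\big)^{2/(2-a)}\le x\right\}.
\label{eq:Delta}
\end{align}

\begin{prop}\label{prop:upper}
Suppose Conditions \ref{H1}--\ref{H3} hold and $p\ge n\ge2$. There is
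$A_0=A_0(f,\sigma)$ such that for each $A\ge A_0$ there is $K=K(f,\sigma,A)$ with
the following property. Let $c_r=An\tau^{2-a}$ and suppose
$\delta:=\Delta(K\rho)<1$. Then, with probability at least $1-5/n$, the minimum
in \eqref{eq:lse} is attained and every minimizer satisfies
\[
\|\hb-\beta\|_2\le\delta,\qquad \|\hb-\beta\|_1\le3\sqrt s\,\delta,\qquad
\|X(\hb-\beta)\|_2\le2\sqrt n\,\delta .
\]
\end{prop}

For the lower bound we strengthen Condition \ref{H3} as follows.

\begin{cond}\label{H4}
The $\epsilon_i$ are independent and $\epsilon_i$ has law $F_{X_i\tp\beta}$. Here
$\{F_z:|z|\le1\}$ is a fixed family of laws with mean $0$ such that
$\int e^{tx}F_z(dx)\le e^{\sigma^2t^2/2}$ for all $t$, and $F_0$ is not a point
mass.
\end{cond}

This covers i.i.d.\ Gaussian errors and, when $0<f<1$, binary responses.

\begin{prop}\label{prop:lower}
Suppose Conditions \ref{H1} and \ref{H4} hold. There are $c_0,\kappa,c>0$,
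depending only on $f$, $\sigma$ and $F_0$, and for each $q\in(0,1)$ there is
$n_0=n_0(f,\sigma,F_0,q)$, with the following property. Let $0\le a\le1$,
$1\le M\le\infty$, $\delta=\Delta(\kappa\rho)$, and
\begin{equation}\label{eq:range}
n\ge n_0,\qquad p\ge n^3,\qquad s\ge2,\qquad s^2\ln p\le c_0n .
\end{equation}
Then there are $X$ and $\beta$ satisfying Condition \ref{H2}, with
$\mu_X\le C\tau$, such that with probability at least $1-q$ the following hold
for \emph{all} $c_r>0$ and \emph{all} minimizers $\hb$ in \eqref{eq:lse}.

(1) $\|X(\hb-\beta)\|_2\ge c\sqrt n\,\delta$ and
$\|\hb-\beta\|_2\ge c\min\{\delta,(\ln p)^{-1/2}\}$.

(2) If $\Delta(\kappa\sqrt{s/n})=1$, then $\|\hb-\beta\|_2\ge c$.
\end{prop}

We make three comments. First, for the error $\|X(\hb-\beta)\|_2/\sqrt n$
truncated at $1$, the two bounds differ only by constants inside and outside
$\Delta$. The same is true of the $\ell_2$ error truncated at $(\ln p)^{-1/2}$.
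The inner constants have to be kept because $\Delta$ can jump, and the jumps give
the thresholds in Section \ref{sec:links}.

Second, the lower bound covers cross-validation and any other way to select
$c_r$, even one that uses $\beta$. The last inequality in \eqref{eq:range} is
what the coherence condition amounts to when $\mu_X$ has order $\tau$, which is
the case emphasized in \cite{chi1}.

Third, for fixed $M$ we have $\Delta(K\rho)=O(\rho)$. So under Condition \ref{H2}
the factor $\sqrt p$ that appears for the domain $\mathcal D(I)$ in
\cite[Section 3.2]{chi1} is not needed. For independent errors this much can also
be obtained from the contraction principle; cf.\ \cite{vdg,chi2}.

\subsection{Proofs}
Subtracting a constant from $f$ and $y$, we assume $f(0)=0$. Let
$L=\max(1,\sup f')$. The function $\m$ is positive, nonincreasing and at most
$L$. Since $f$ is increasing, $T\m(T)$ is nondecreasing. Hence $\m$ is
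continuous, the maximum in \eqref{eq:Delta} exists, and
\begin{equation}\label{eq:Dlow}
\Delta(x)\ge1\wedge(x/L^2).
\end{equation}
We also have
\begin{equation}\label{eq:secant}
|f(t)-f(z)|\ge c\,\m(T)|t-z|\qquad\text{if }|z|\le1,\ |t|\le\max(2,T).
\end{equation}
For $|t|\le2$ this holds because $\min_{[-2,2]}f'>0$. For $2<t\le T$ it follows
from $f(t)-f(z)\ge[1-f(1)/f(2)]f(t)$ and $f(t)\ge\m(T)(t-z)/2$. The case $t<-2$
is similar. Finally, by H\"older's inequality,
\begin{equation}\label{eq:holder}
P_a(u)\le k^{1-a/2}\|u\|_2^a\quad\text{if }\|u\|_0\le k,\qquad
\|u\|_1^{2-a}\le P_a(u)\|u\|_2^{2-2a}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We use the usual cone argument; see \cite{zz} for concave penalties in the linear
model. For $d\in\R^p$, let
\[
g(d)=f(X\beta+Xd)-f(X\beta),\qquad N(d)=\sum_j\min(|d_j|/\tau,1).
\]
The noise is controlled by the next lemma, whose proof is deferred.

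\begin{lemma}\label{lem:noise}
There is $C_1=C_1(f,\sigma)$ such that, with probability at least $1-5/n$,
\[
2\langle\epsilon,g(d)\rangle\le\tfrac12\|g(d)\|_2^2+C_1[N(d)+1]\ln p
\qquad\text{for all }d\in\R^p .
\]
\end{lemma}

Work on this event, and take $A_0=4C_1$ and $K\ge L^2$. By \eqref{eq:Dlow},
$\rho\le\delta<1$. Condition \ref{H2} gives, for every $u$,
\begin{equation}\label{eq:gram}
\frac{\|u\|_2^2}{2}-\frac{\|u\|_1^2}{50s}\le\frac{\|Xu\|_2^2}{n}
\le2\|u\|_2^2+\frac{\|u\|_1^2}{50s}.
\end{equation}
In particular, $\|\beta\|_2\le2$.

Let $v\in D$ be any point at which the objective is no larger than at $\beta$.
Put $d=v-\beta$ and $x=\max(\|d\|_2,\rho)$, and let $S$ be the support of
$\beta$. Then
\[
\|g(d)\|_2^2\le2\langle\epsilon,g(d)\rangle+c_r[P_a(\beta)-P_a(v)].
\]
Let $B=s^{1-a/2}(x\wedge2)^a$. By subadditivity and \eqref{eq:holder},
\[
P_a(\beta)-P_a(v)\le\min\{P_a(d_S),P_a(\beta)\}-P_a(d_{S^c})
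\le B-P_a(d_{S^c}).
\]
Also $N(d)+1\le2s+\tau^{-a}P_a(d_{S^c})\le\tau^{-a}[2B+P_a(d_{S^c})]$, and
$C_1\tau^{-a}\ln p\le c_r/4$. Therefore
\begin{equation}\label{eq:basic}
\tfrac12\|g(d)\|_2^2+\tfrac34c_rP_a(d_{S^c})\le\tfrac32c_rB
=\tfrac32An\rho^{2-a}(x\wedge2)^a .
\end{equation}
It follows that $P_a(d)\le3s^{1-a/2}x^a$. By \eqref{eq:holder},
$\|d\|_1\le3\sqrt s\,x$, and then by \eqref{eq:gram}, $\|Xd\|_2\le2\sqrt n\,x$.

It remains to show $x\le\delta$. This is clear if $x=\rho$, so let $x=\|d\|_2$.
Then \eqref{eq:gram} gives $\|Xd\|_2^2\ge nx^2/4$. Let $T=M\wedge x\sqrt s$. If
$|X_i\tp v|>2$, then $|X_i\tp v|\le2|X_i\tp d|\le120x\sqrt s$. Since $v\in D$, we
get $|X_i\tp v|\le\max(2,120T)$ for all $i$. By \eqref{eq:secant} and
$\m(120T)\ge\m(T)/120$,
\[
\|g(d)\|_2^2\ge cn\left[x\,\m(M\wedge x\sqrt s)\right]^2 .
\]
The bracket is nondecreasing in $x$. With $x_1=x\wedge1$, \eqref{eq:basic} thus
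yields
\[
x_1^2\,\m(M\wedge x_1\sqrt s)^2\le CA\rho^{2-a}x_1^a .
\]
For $K$ large enough this implies $x_1\le\Delta(K\rho)=\delta<1$, so
$x\le\delta$.

The set of such $v$ is therefore bounded. As the objective is lower
semicontinuous and $D$ is closed, the minimum is attained.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The design is block diagonal with three blocks. The first contains the support of
$\beta$ and defeats large $c_r$. The other two contain only noise and defeat
small $c_r$. Playing bias against noise in this way is familiar from the linear
model \cite{zwj,bellec,pathak}, and rare rows with a large effect are used
against basis pursuit in \cite{lm}. Here the first block is exactly orthogonal.
It is arranged so that half of the support of $\beta$ can be deleted by changing
the linear predictor greatly on a few rows, which costs little if $f$ grows
slowly.

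Throughout, $c_0$ is small and $n_0$ is large. The constant $\kappa\le1$ is fixed
in Step 4, and the constants before that do not depend on it. Let $U_k$ be the
Hartley matrix, with entries $k^{-1/2}[\cos(2\pi jl/k)+\sin(2\pi jl/k)]$,
$0\le j,l<k$. It is orthogonal, its first row is constant, and its entries are at
most $\sqrt{2/k}$ in absolute value.

\medbreak\noindent\emph{Step 1: the design.}
Let $T=M\wedge\delta\sqrt s\ge\delta$, and let $t_*$ minimize $f(t)/t$ over
$\delta\le|t|\le T$. All the ratios $f(t)/t$ are at most $L$, and those with
$|t|\le\delta$ are at least $\min_{[-1,1]}f'$. Hence
\begin{equation}\label{eq:tstar}
f(t_*)/t_*\le C\m(T).
\end{equation}

Let $k=\lfloor s/2\rfloor$ and $b=\delta/8$. List the rows of the orthogonal
matrix
\[
\frac1{\sqrt5}\begin{pmatrix}2U_k&U_k\\U_k&-2U_k\end{pmatrix}
\]
as $u_1,\dots,u_{2k}$, starting with
$u_1=(2\cdot\mathbf1,\mathbf1)/\sqrt{5k}$ and
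$u_2=(\mathbf1,-2\cdot\mathbf1)/\sqrt{5k}$, where $\mathbf1=(1,\dots,1)\in\R^k$.
Set
\[
m_1=\lceil n/16\rceil,\qquad m_2=\lceil nb^2/t_*^2\rceil,\qquad
m_l=\lceil n/(64s)\rceil\quad(l\ge3).
\]
The block $X^{(1)}$ has $m_l$ copies of the row $\sqrt{n/m_l}\,u_l$ for each $l$,
with the copies for $l=2$ multiplied by $\sgn t_*$. Its Gram matrix is $nI_{2k}$.
Since $1\le n/(64s)\le nb^2/t_*^2\le n/64$, it has at most $n/4$ rows and
$m_2\le2nb^2/t_*^2$. Since $m_l\ge n/(64s)$ for all $l$ and $s\le3k$, its entries
are at most $20$ in absolute value.

The second block is $X^{(2)}=\sqrt n\,U_{n_2}$ with $n_2=\lceil n/4\rceil$. The
third block has the remaining $n_3\ge n/4$ rows and $p_3\ge p/2$ columns. We use
superscripts for the parts of a vector that belong to the three blocks, and set
\[
\beta^{(1)}=2bu_1,\qquad\beta^{(2)}=0,\qquad\beta^{(3)}=0 .
\]
Then $\|X\beta\|_\infty=2b\sqrt{n/m_1}\le1$, and the errors in the last two
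blocks are i.i.d.\ with law $F_0$. Let $e_i=\sgn\epsilon_i$, with $\sgn0=1$. The
third block is supplied by the next lemma, which is proved later.

\begin{lemma}\label{lem:wide}
There is a nonrandom $X^{(3)}\in\R^{n_3\times p_3}$, with entries at most $4$ in
absolute value, that has the following properties.

(i) Its Gram matrix differs from $nI$ by at most $Cn\tau$ in each entry.

(ii) If $v$ minimizes $P_a$ among the vectors with the same image $X^{(3)}v$,
then $\|X^{(3)}v\|_2\le C\sqrt{n\ln p}\,\|v\|_2$.

(iii) With probability at least $1-16p^{-1/6}$ there is $w$ with $\|w\|_2\le1$,
$\|w\|_0\le C\tau^{-2}$, and $e_i(X^{(3)}w)_i\in[1,2]$ for every row $i$ of the
block.
\end{lemma}

By (i) and \eqref{eq:range}, $\mu_X\le C\tau$ and Condition \ref{H2} holds.

Let $\bar\epsilon_l$ be the average error over the $m_l$ copies of the $l$th row
of the first block. Then $W=\sum_lm_l\bar\epsilon_l^{\,2}$ has mean at most
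$s\sigma^2$. Let $\eta=\int|x|F_0(dx)>0$. By Markov's inequality and the law of
large numbers, with probability at least $1-q$ the event in (iii) occurs and
\begin{equation}\label{eq:event}
W\le s\sqrt{\ln p},\qquad \|\epsilon^{(j)}\|_1\ge\eta n/8,\qquad
\|\epsilon^{(j)}\|_2^2\le2\sigma^2n\quad(j=2,3).
\end{equation}
The rest of the proof is deterministic on this event. Fix $c_r>0$ and a minimizer
$\hb$. The objective is a sum over the blocks and $D$ is a product over them, so
each $\hb^{(j)}$ solves the problem for its own block. Denote by $Q_j$ the
residual sum of squares in block $j$.

\medbreak\noindent\emph{Step 2: small $c_r$.}
Let $j\in\{2,3\}$. There is $w$ such that $e_i(X^{(j)}w)_i\in[1,2]$ for all rows
of block $j$. For $j=2$, take $w=U_{n_2}\tp e^{(2)}/\sqrt n$; by
\eqref{eq:holder}, $P_a(w)\le n^{1-a/2}$. For $j=3$, take $w$ from (iii); then
$P_a(w)\le C\tau^{a-2}$.

Let $d_0=\min_{[-1,1]}f'$ and $h=\min\{1/2,\,d_0\eta/(32L^2)\}$. The vector $hw$
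is feasible, and
\[
Q_j(hw)-Q_j(0)\le-2d_0h\|\epsilon^{(j)}\|_1+4L^2h^2n\le-2c_1n,
\qquad c_1=d_0h\eta/16 .
\]
If $c_rP_a(w)\le c_1n$, then comparison with $hw$ gives
$Q_j(\hb^{(j)})-Q_j(0)\le-c_1n$. The left side is at least
$-2L\|\epsilon^{(j)}\|_2\|X^{(j)}\hb^{(j)}\|_2$, so
$\|X^{(j)}\hb^{(j)}\|_2\ge c\sqrt n$. Now $X^{(2)}/\sqrt n$ is orthogonal, and
(ii) applies to $\hb^{(3)}$. Hence there is $c_2>0$ such that
\begin{align}
c_r\le c_2n\tau^{2-a}&\ \Longrightarrow\
\|X(\hb-\beta)\|_2\ge c\sqrt n,\quad\|\hb-\beta\|_2\ge c/\sqrt{\ln p},
\label{eq:small1}\\
c_r\le c_2n^{a/2}&\ \Longrightarrow\ \|\hb-\beta\|_2\ge c .\label{eq:small2}
\end{align}

\medbreak\noindent\emph{Step 3: a competitor in the first block.}
With $z=2b/\sqrt{5k}$ we have $\beta^{(1)}=(2z\mathbf1,z\mathbf1)$. Let
\[
w=\beta^{(1)}+bu_2=(\tfrac52z\mathbf1,0).
\]
The vectors $X^{(1)}w$ and $X^{(1)}\beta^{(1)}$ differ only on the $m_2$ copies
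of the second row. There the latter is $0$ and the former is
$t'=\sgn(t_*)\,b\sqrt{n/m_2}$, which lies between $0$ and $t_*$. So $w$ is
feasible.

Let $Q_*$ be the sum of squares of the responses about their averages within the
$2k$ groups of equal rows. Then $Q_1(v)\ge Q_*$ for all $v$, while
$Q_1(w)\le Q_*+2W+2m_2f(t')^2$. By $m_2\le2nb^2/t_*^2$ and \eqref{eq:tstar},
\begin{equation}\label{eq:cost}
Q_1(w)-Q_1(v)\le2W+C_2n\delta^2\m(T)^2\qquad\text{for all }v .
\end{equation}

Suppose $\|v-\beta^{(1)}\|_2\le z\sqrt k/8$. Then each half of $v-\beta^{(1)}$
has $\ell_1$-norm at most $kz/8$. For real $t$ we have $P_a(1+t)\ge1-|t|$.
Therefore
\begin{equation}\label{eq:saving}
P_a(v)-P_a(w)\ge\tfrac{15}{16}k(2z)^a+\tfrac78kz^a-\tfrac54k(2z)^a
\ge\tfrac14kz^a\ge c_3s^{1-a/2}\delta^a .
\end{equation}
Since $z\sqrt k/8\ge\delta/72$, it follows from \eqref{eq:cost} and
\eqref{eq:saving} that, if
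\begin{equation}\label{eq:large}
c_3c_rs^{1-a/2}\delta^a>2s\sqrt{\ln p}+C_2n\delta^2\m(T)^2,
\end{equation}
then
\begin{equation}\label{eq:far}
\|X^{(1)}(\hb^{(1)}-\beta^{(1)})\|_2/\sqrt n=\|\hb^{(1)}-\beta^{(1)}\|_2
\ge\delta/72 .
\end{equation}

\medbreak\noindent\emph{Step 4: large $c_r$.}
Fix $\kappa=\min\{1,c_2c_3/(3C_2)\}$. If $c_r>c_2n\tau^{2-a}$, then the left side
of \eqref{eq:large} exceeds $G=c_2c_3n\rho^{2-a}\delta^a$. By the definition of
$\delta$, we have $\delta^{2-a}\m(T)^2\le\kappa\rho^{2-a}$, so the last term of
\eqref{eq:large} is at most $G/3$. By \eqref{eq:Dlow}, $\delta\ge\kappa\rho/L^2$.
Hence $G\ge cs\ln p$, and $2s\sqrt{\ln p}\le G/3$ for $n\ge n_0$. Thus
\eqref{eq:far} holds. Together with \eqref{eq:small1}, this proves (1).

In (2) we have $\delta=1$ and $\m(T)^2\le\kappa(s/n)^{1-a/2}$. If
$c_r>c_2n^{a/2}$, then the left side of \eqref{eq:large} exceeds
$G'=c_2c_3n(s/n)^{1-a/2}$, and the last term is at most $G'/3$. Since
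$\m(T)\ge\m(\sqrt s)\ge\m(1)/\sqrt s$, we also get $G'\ge cn/s\ge cs\ln p$. So
\eqref{eq:far} holds again. Together with \eqref{eq:small2}, this proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Applying Condition \ref{H3} to the $2^n$ sign vectors gives
$\|\epsilon\|_1\le2\sigma n$ with probability at least $1-2e^{-n}$. We first show
that, outside a further event of probability at most $4/p$,
\begin{equation}\label{eq:l0}
2\langle\epsilon,g(d)\rangle\le\tfrac14\|g(d)\|_2^2+C(\|d\|_0+1)\ln p
\qquad\text{for all }d .
\end{equation}

If $\|g(d)\|_2\ge16\sigma n$, this follows from the Cauchy--Schwarz inequality.
Otherwise, round each coordinate of $g(d)$ down to a multiple of $1/n$ and call
the result $\bar g$. Fix a support of size $k$ for $d$. Because $f$ is
increasing, $\bar g$ is determined by which of $H\le Cn^3$ fixed half-spaces of
$\R^k$ contain $d$. The number of such patterns is at most
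$\sum_{j\le k}\binom Hj\le(H+1)^k$. So the vectors $d$ with $\|d\|_0=k$ give at
most $p^{C_3k}$ values of $\bar g$.

Let $t_k^2=2\sigma^2[(C_3+1)k+1]\ln p$. Except with probability
$2\sum_{k\ge0}p^{-k-1}\le4/p$, we have
$\langle\epsilon,\bar g\rangle\le t_k\|\bar g\|_2$ for all $k$ and all these
values. Then
$\langle\epsilon,g(d)\rangle\le t_k(\|g(d)\|_2+1)+2\sigma$, which gives
\eqref{eq:l0}.

To pass from $\|d\|_0$ to $N(d)$ we use Maurey's random rounding \cite{pisier},
with $\epsilon$ held fixed. Let $\tilde d$ have independent coordinates. If
$|d_j|\ge\tau$, put $\tilde d_j=d_j$. Otherwise put $\tilde d_j=\tau\sgn d_j$
with probability $|d_j|/\tau$, and $\tilde d_j=0$ with the remaining probability.
Then $\E\tilde d=d$, $\E\|\tilde d\|_0=N(d)$ and
$\Var(X_i\tp\tilde d)\le400\tau^2N(d)$. As $f''$ and $f'$ are bounded,
\[
\|\E g(\tilde d)-g(d)\|_\infty\le C\tau^2N(d),\qquad
\E\|g(\tilde d)\|_2^2\le2\|g(d)\|_2^2+Cn\tau^2N(d).
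\]
Apply \eqref{eq:l0} to $\tilde d$ and take expectations. The lemma follows from
$\|\epsilon\|_1\le2\sigma n$, $n\tau^2=\ln p$ and $2e^{-n}+4/p\le5/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wide}]
Let $X^{(3)}=\sqrt{n/n_3}\,Z$, where $Z$ has columns $Z_j$ and i.i.d.\ entries
uniform on $[-\sqrt3,\sqrt3]$, independent of the errors. We show that some
realization of $Z$ has all three properties. By Hoeffding's inequality and a
union bound, (i) holds with probability tending to $1$.

For (ii), we first show that almost surely every such $v$ has at most $n_3$
nonzero coordinates. Otherwise $Z$ has a nonzero null vector $u$ supported within
the support of $v$. If $a=0$, moving along $u$ removes a coordinate. If $0<a<1$,
the function $t\mapsto P_a(v+tu)$ is strictly concave near $0$. Both contradict
minimality. If $a=1$, minimality forces $\sum_ju_j\sgn v_j=0$ for all such $u$.
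Then some $\theta\in\R^{n_3}$ has $Z_j\tp\theta=\sgn v_j$ on the support of $v$.
This has probability $0$, because $n_3$ of the columns and their signs determine
$\theta$, and any further column has a continuous law.

Next, each $n_3\times n_3$ submatrix of $Z$ has operator norm at most
$C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem
4.4.5]{vershynin}. Take $t^2=2n\ln p$ and a union bound over at most $p^n$
submatrices. This gives (ii) with probability tending to $1$. Sparsity of
interpolators is used in a similar way in \cite{cl}.

For (iii) we use a second moment argument of the kind known for sparse regression
codes \cite{vjt}. Fix the signs $e_i$. Let $\pi_\ell$ be the probability that a
sum of $\ell$ entries of $Z$, divided by $\sqrt\ell$, lies in $[1,2]$. By the
central limit theorem, $\pi_*=\inf_{\ell\ge1}\pi_\ell>0$. Take
$\ell=\lceil6n/(\pi_*\ln p)\rceil\le n$, and form $\ell$ disjoint groups of
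$r=\lfloor p_3/\ell\rfloor\ge p/(4\ell)$ columns. Let $Y$ be the number of sets
$J$, with one column from each group, such that
\[
e_i\,\ell^{-1/2}\sum_{j\in J}Z_{ij}\in[1,2]\qquad\text{for all }i .
\]

For a symmetric function $\phi$ of $\ell$ i.i.d.\ variables, the conditional
expectation given $o$ of them has variance at most $(o/\ell)\Var\phi$
\cite[Theorem 5.1]{hoeffding}. So if two sets share $o$ columns, the probability
that both meet the requirement in a given row is at most
\[
\pi_\ell^2+(o/\ell)\pi_\ell\le\pi_\ell^2\,e^{o/(\ell\pi_*)}.
\]
The rows are independent, and $e^{n/(\ell\pi_*)}\le p^{1/6}$. For two sets chosen
independently and uniformly, $o$ is binomial with parameters $\ell$ and $1/r$.
Hence, using $\ell^2\le p^{2/3}$,
\[
\frac{\E Y^2}{(\E Y)^2}\le\left(1+\frac{p^{1/6}}{r}\right)^{\ell}
\le\exp(4p^{-1/6}).
\]
It follows that $\prob\{Y=0\}\le4p^{-1/6}$. If $J$ is counted by $Y$, let $w$
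equal $\sqrt{n_3/(n\ell)}$ on $J$ and $0$ elsewhere. This $w$ is as required.

Now average over the signs. By Markov's inequality, (iii) holds for a set of $Z$
of probability at least $3/4$. For large $n$, this set contains a realization
that also satisfies (i) and (ii).
\end{proof}

\section{LSE for bounded and slowly growing links}\label{sec:links}
We now evaluate $\Delta$. In this section $f$ satisfies Condition \ref{H1}, the
exponent $a$ is fixed, and constants may depend on both. Upper bounds on the
error are understood under the conditions of Proposition \ref{prop:upper}. Lower
bounds are understood under those of Proposition \ref{prop:lower}, including
\eqref{eq:range}.

\subsection{Links with power growth}
Suppose $|f(t)-f(0)|\asymp|t|^\gamma$ for $|t|\ge1$, where $0\le\gamma\le a/2$.
Every bounded link, such as the logistic, probit or arctangent function, has
$\gamma=0$. Put
\[
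\nu=\frac{2(1-\gamma)}{2-a}\in[1,2],\qquad T_0=M\wedge\sqrt s,\qquad
n_*=s^2\,T_0^{2\nu-2}\ln p .
\]

\begin{prop}\label{prop:power}
For each fixed $K>0$ there are $c,C>0$ such that
\[
\Delta(K\rho)\asymp
\begin{cases}
\rho,& n\ge Cn_*,\\
\min(1,\,T_0^{\nu}\rho),& n\le cn_* .
\end{cases}
\]
In the first case, $\Delta(K\rho)<1$.
\end{prop}

\begin{proof}
We have $\m(T)^{2/(2-a)}\asymp\max(1,T)^{-\nu}$ and
$\rho\sqrt s\,T_0^{\nu-1}=\sqrt{n_*/n}$. Let $\delta=\Delta(K\rho)$ and
$T=M\wedge\delta\sqrt s\le T_0$. Then
$\delta\le C'\rho\max(1,T)^\nu\le C'\rho T_0^\nu$.

If $T>1$, then $T\le\delta\sqrt s\le C'\rho\sqrt s\,T^\nu$, which implies
$1\le C'\sqrt{n_*/n}$. So for $n\ge Cn_*$ with $C$ large, $T\le1$ and
$\delta\le C'\rho<1$. The reverse bound is \eqref{eq:Dlow}.

Next, choose $c'$ so that $\delta'=\min(1,c'\rho T_0^\nu)$ satisfies
$\delta'\m(T_0)^{2/(2-a)}\le K\rho$. If $n\le cn_*$ with $c$ small, then
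$\delta'\sqrt s\ge T_0$. Hence $M\wedge\delta'\sqrt s=T_0$ and
$\delta\ge\delta'$.
\end{proof}

For $M=\infty$ we get $n_*=s^{1+\nu}\ln p$ and $T_0^\nu\rho=\sqrt{n_*/n}$. In
particular, for a bounded link,
\[
n_*=s^{(4-a)/(2-a)}\ln p .
\]
If $n\ge Cn_*$, the error is $O(\rho)$. If $n\le cn_*$, then on the design of
Proposition \ref{prop:lower} no tuning gives
$\|X(\hb-\beta)\|_2=o(\sqrt n)$ or $\|\hb-\beta\|_2=o((\ln p)^{-1/2})$. If
moreover $n\le cs^{1+\nu}$, then
$\m(\sqrt s)^{2/(2-a)}\le\kappa\sqrt{s/n}$. Part (2) of that Proposition then
shows that $\|\hb-\beta\|_2$ stays bounded away from $0$. With $a=1$ and
$\gamma=0$, this is the inconsistency stated in the Introduction.

For finite $M$, take $a=1$ and the logistic link. The factor
$\mathsf d(f,I)^{-2}\asymp e^{2M}$ of \cite{chi1} can be replaced by a constant
if $n\ge Cs^2T_0^2\ln p$. If $n\le cs^2T_0^2\ln p$, it can be replaced by
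$T_0^2=M^2\wedge s$ and by nothing of smaller order, up to the truncations
described after Proposition \ref{prop:lower}. When $n\ll s^3\ln p$, the change
occurs at $M\asymp\sqrt{n/(s^2\ln p)}$.

\subsection{Links that need no search domain}
The next result does not assume regular growth of $f$.

\begin{prop}\label{prop:iff}
Let $M=\infty$ and $\lambda=\liminf_{|t|\to\infty}|f(t)-f(0)|/|t|^{a/2}$.

(1) If $\lambda>0$, there are $c,C>0$ such that, under Conditions \ref{H2} and
\ref{H3} with $p\ge n\ge2$ and $s^2\ln p\le cn$, the estimator of Proposition
\ref{prop:upper} satisfies $\|\hb-\beta\|_2\le C\rho$ with probability at least
$1-5/n$.

(2) If $\lambda=0$, assume Condition \ref{H4}, fix any $c'\in(0,c_0]$, and let
$p=n^3$ and $s=\lfloor\sqrt{c'n/\ln p}\rfloor$. Then there are $X$ and $\beta$
satisfying Condition \ref{H2} for which the infimum of $\|\hb-\beta\|_2/\rho$,
over all $c_r>0$ and all minimizers, tends to infinity in probability as
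$n\to\infty$.
\end{prop}

For $a=0$ we always have $\lambda>0$. For $a=1$ the condition is that $|f(t)|$
grow at least as fast as $|t|^{1/2}$ in both directions.

\begin{proof}
With $T=\delta\sqrt s$, the inequality that defines $\Delta(K\rho)$ reads
\begin{equation}\label{eq:T}
T^{2-a}\m(T)^2\le(K\rho\sqrt s)^{2-a}.
\end{equation}

(1) If $\lambda>0$, the left side is bounded away from $0$ on $T\ge1$. Since
$\rho\sqrt s\le\sqrt c$, for small $c$ the inequality forces $T<1$. Then
$\Delta(K\rho)\le K\rho\,\m(1)^{-2/(2-a)}$ and $\Delta(K\rho)<1$, so Proposition
\ref{prop:upper} applies.

(2) Here $\rho\sqrt s\to\sqrt{c'}$. As $\lambda=0$, there are arbitrarily large
$T$ with $T^{2-a}\m(T)^2<(\kappa\sqrt{c'})^{2-a}$. For large $n$, each such $T$
is at most $\sqrt s$ and satisfies \eqref{eq:T} with $K=\kappa$. Hence
$\Delta(\kappa\rho)/\rho\to\infty$. Also $\rho\sqrt{\ln p}\to0$, so the claim
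follows from Proposition \ref{prop:lower}(1).
\end{proof}

\subsection{Local minimizers and constraints on the support}
The lower bound is a statement about global minimizers. Suppose
$s^2\ln p\le cn$ with $c$ small, and apply Proposition \ref{prop:upper} with
$M=2$. The resulting estimator has error $O(\rho)$, and
$\|X(\hb-\beta)\|_\infty\le20\|\hb-\beta\|_1\le C\rho\sqrt s<1$. It is therefore
interior to the search domain, and so it is a local minimizer of the
unconstrained objective. Consequently, for a bounded link and
$s^2\ln p\ll n\ll s^3$, on the design of Proposition \ref{prop:lower}, the
unconstrained $\ell_1$ objective has a local minimizer with error $O(\rho)$,
although all its global minimizers are inconsistent. The search domain of
\cite{chi1} is not binding at the solution, yet it cannot be dropped.

Finally, \cite{chi1} also considers the $\ell_1$ penalty together with an upper
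bound on $\|v\|_0$. For $c_r>c_2\sqrt{n\ln p}$, such a bound cannot take the
place of the search domain. Indeed, \eqref{eq:saving} with $a=0$ shows that the
competitor in Step 3 has fewer nonzero coordinates than the vector it replaces.
It therefore remains feasible, and \eqref{eq:far} still holds.

\begin{thebibliography}{99}
\bibitem{bach} Bach, F. (2010). Self-concordant analysis for logistic
regression. \emph{Electron. J. Stat.} \textbf{4}, 384--414.

\bibitem{bellec} Bellec, P. C. (2018). The noise barrier and the large signal
bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem{beyhum} Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex
lasso-type $M$-estimators. arXiv:2204.05792.

\bibitem{cl} Chatterji, N. S. and Long, P. M. (2022). Foolish crowds support
benign overfitting. \emph{J. Mach. Learn. Res.} \textbf{23}.

\bibitem{chi0} Chi, Z. (2009). $L_0$ regularized estimation for nonlinear models
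that have sparse underlying linear structures. arXiv:0910.2517.

\bibitem{chi1} Chi, Z. (2009). On $\ell_1$-regularized estimation for nonlinear
models that have sparse underlying linear structures. arXiv:0911.4899.

\bibitem{chi2} Chi, Z. (2010). A local stochastic Lipschitz condition with
application to Lasso for high dimensional generalized linear models. Preprint.

\bibitem{hoeffding} Hoeffding, W. (1948). A class of statistics with
asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19},
293--325.

\bibitem{lm} Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak
moment assumptions. \emph{J. Eur. Math. Soc.} \textbf{19}, 881--904.

\bibitem{mei} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of
empirical risk for nonconvex losses. \emph{Ann. Statist.} \textbf{46},
2747--2774.

\bibitem{pathak} Pathak, R. and Ma, C. (2024). On the design-dependent
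suboptimality of the Lasso. arXiv:2402.00382.

\bibitem{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de
B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole
Polytechnique.

\bibitem{vdg} van de Geer, S. (2008). High-dimensional generalized linear models
and the lasso. \emph{Ann. Statist.} \textbf{36}, 614--645.

\bibitem{vjt} Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy
compression via sparse linear regression: performance under minimum-distance
encoding. \emph{IEEE Trans. Inform. Theory} \textbf{60}, 3254--3264.

\bibitem{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}.
Cambridge University Press.

\bibitem{yang} Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015).
Sparse nonlinear regression: parameter estimation and asymptotic inference.
arXiv:1511.04514.

\bibitem{zz} Zhang, C.-H. and Zhang, T. (2012). A general theory of concave
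regularization for high-dimensional sparse estimation problems. \emph{Statist.
Sci.} \textbf{27}, 576--593.

\bibitem{zwj} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal
prediction for sparse linear models? Lower bounds for coordinate-separable
M-estimators. \emph{Electron. J. Stat.} \textbf{11}, 752--799.
\end{thebibliography}
\end{document}
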